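# GAUSSIAN APPROXIMATION AND A SHARP MIXING THRESHOLD FOR LOCAL $M$-ESTIMATION OF THE CONDITIONAL VARIANCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The local $M$-estimator of a conditional variance function, computed from estimated residuals with bandwidth $h$, is studied under $\alpha$-mixing at an arbitrary rate. No joint densities are assumed. The other conditions on the data concern a single observation: a twice differentiable mean and variance, a regular score, and $q\ge2$ moments of the influence function. Let $g_n$ be the least $j$ with $n\alpha(j)\le j$. If $g_n=o(nh)$, the estimation error is the sum of a deterministic bias, a Gaussian variable and a remainder of order $(g_n/nh)^{1-1/q}+h^4$. When the variance is nondegenerate and $nh^9\to0$, asymptotic normality and a Student limit follow from the single condition $g_n=o((nh)^{(q-2)/(2q-2)})$. For the quadratic loss, this condition is also necessary in the worst case. For that loss and every mixing rate, we also find the order of the shortest length that a uniformly valid confidence interval can guarantee for independent data.

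**1. Introduction.** Consider a strictly stationary sequence of pairs $(X_i,Y_i)$, $i\in\mathbb Z$, which follows the heteroscedastic regression model

$$(1.1)\qquad Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\quad \mathrm{Var}(\varepsilon_i|X_i)=1.$$

We ask how much dependence can be allowed in inference about $\sigma^2(x_0)$. The question matters for volatility estimation, where stale prices and persistent regimes make visits to a neighborhood of $x_0$ occur in clusters.

Fan and Yao [**5**] estimated $\sigma^2$ by local linear smoothing of squared residuals. Wang and Tang [**19**] replaced the quadratic loss by a general one, as Cai and Ould-Saïd [**4**] had done for the mean. Their main result, Theorem 3.2, states asymptotic normality under five conditions on the dependence, their Assumptions 7–11. For polynomial mixing rates, these require decay faster than $j^{-2}$. Shen et al. [**17**] found minimax rates when the mean is rough and the data are independent.

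The usual limit theory for kernel estimators excludes clustering through conditions on joint densities; see Masry and Fan [**14**], Bosq et al. [**2**] and Kuffner et al. [**12**]. Johannes and Subba Rao [**10**] studied mean squared errors under weaker conditions. For partial sums, nearly minimal mixing conditions are known from Merlevède and Peligrad [**15**] and Bradley [**3**]. Jirak [**9**] obtained sharp error bounds when dependence is measured through innovations.

The closest general results are Rio's Lindeberg theorem [**16**] and Janson's theorem for $m$-dependent arrays [**8**]. Take a bounded linear kernel statistic with variance of order $nh$, and let $\alpha(j)\asymp j^{-\theta}$. For $\theta<2$, Rio's criterion gives the threshold found below. For $\theta>2$, it requires $nh^{1+4/\theta}\to\infty$, whereas $nh^{1+2/(\theta-1)}\to\infty$ will be enough here. Neither result treats a nonlinear estimator with an estimated mean.

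Under the conditions of Section 2, we give a Gaussian approximation of the local $M$-estimator that needs no summability of the mixing coefficients and no lower bound on the variance. For a nondegenerate variance, it reduces the five dependence conditions of [**19**] to one, which we show to be necessary for the quadratic loss. For example, with a bounded influence function and $h\asymp n^{-1/5}$, the threshold is $\theta=3/2$. Below it, no uniformly valid confidence interval, however constructed, can guarantee length $O_p(n^{-2/5})$ for independent data. We also show that the limit law in [**19**] needs correction for some asymmetric errors.

Several ideas are borrowed. Lemma 4.1 combines the martingale approximation of Gordin [**6**], Janson's way of controlling the quadratic variation [**8**], and a characteristic function expansion in the manner of Tikhomirov [**18**]. Studentization by batches follows Ibragimov and Müller [**7**]. The lower bound for intervals uses the two-point argument of Low [**13**] and a time series version of the rare events of Bahadur and Savage [**1**].

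Section 2 gives the estimator and the assumptions, and Section 3 states the results. Section 4 contains the lemmas and proofs, and Section 5 concludes.

**2. Local $M$-estimator and assumptions.** Write

$$N=nh,\qquad s_i=(X_i-x_0)/h,\qquad z(s)=(1,s)^T.$$

Let $\widehat m$ be the local linear estimator of $m$ with kernel $W$ and bandwidth $\bar h$, set to zero where it is undefined. The local $M$-estimator $\widehat r=(\widehat\sigma^2(x_0),h\widehat{\dot\sigma}{}^2(x_0))^T$ of $r_0=(\sigma^2(x_0),h\dot\sigma^2(x_0))^T$ solves

$$(2.1)\qquad \Psi_n(r):=\frac1N\sum_{i=1}^n\psi\big([Y_i-\widehat m(X_i)]^2-r^Tz(s_i)\big)K(s_i)z(s_i)=0.$$

If the score $\psi$ is nondecreasing, any measurable root may be used. Otherwise we take a root nearest to $r_0$, as in [**19**]. If there is no root, put $\widehat r=0$.

For a generic pair $(X,Y)$, let $s=(X-x_0)/h$, $e=Y-m(X)$ and $u=e^2-\sigma^2(X)$. Define

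$$G_1(x)=E[\psi'(u)|X=x],\qquad H(x)=2E[e\psi'(u)|X=x],$$

$$F=1+|e|+|\psi(u)|+(1+|e|)|\psi'(u)|,$$

$$D_\eta=\sup_{|a|,|d|\le\eta}\big|\psi\big((e-d)^2-\sigma^2(X)-a\big)-\psi(u)+\psi'(u)(a+2ed)\big|.$$

Fix $M<\infty$ and $q\in[2,\infty]$. Expressions in $q$ are read as limits when $q=\infty$. Let $I=[x_0-1,x_0+1]$; any other fixed neighborhood would do.

**Assumption 1.** On $I$, the variable $X$ has a density $p$ with $1/M\le p\le M$, and $m,\sigma^2$ are twice differentiable with $|\ddot m|,|\ddot\sigma^2|\le M$.

**Assumption 2.** The kernels $K,W$ are bounded probability densities supported on $[-1,1]$, and $W$ has a Lipschitz derivative on $\mathbb R$. Also $\bar h=\lambda h$ for a constant $\lambda>0$.

**Assumption 3.** The score $\psi$ is continuous and has a Borel derivative $\psi'$ almost everywhere. For $x\in I$ and $0<\eta\le1$,

$$E[\psi(u)|X=x]=0,\quad G_1(x)\ge1/M,\quad E[F^2|X=x]\le M,\quad E[D_\eta|X=x]\le M\eta^2.$$

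**Assumption 4.** For $x\in I$, the conditional $L^q$ norm of $\psi(u)$ given $X=x$ is at most $M$. Unless $H\equiv0$ on $I$, the same holds for $e$.

**Assumption 5.** The strong mixing coefficients satisfy $\alpha(j)\le\bar\alpha(j)$, where $\bar\alpha$ is nonincreasing and tends to zero. With

$$g=g_n=\min\{j\ge1:n\bar\alpha(j)\le j\},$$

we have $h\to0$ and $g_n=o(N)$.

Since $g_n=o(n)$, suitable bandwidths exist for every mixing rate. Let $\mathcal P$ be the class of stationary laws that satisfy Assumptions 1, 3 and 4 and the bound $\alpha\le\bar\alpha$. All $O_p$ terms are uniform over $\mathcal P$, so the law may change with $n$.

**Remark 2.1.** The conditions in [**19**] are placed on the estimated residuals, while ours are placed on the true errors. The regularity of $W$, the relation $\bar h=\lambda h$ and the bound on $F$ are additional, and serve to control $\widehat m$. The bound on $D_\eta$ is a second order form of Assumption 5 in [**19**]. It holds for $\psi(u)=u$, where $D_\eta=\eta^2$. It also holds for Huber's score $\psi(u)=\max(-c,\min(c,u))$ if $u$ has a bounded conditional density near $\pm c$, since then $D_\eta\le\eta^2+C\eta1\{||u|-c|\le C\eta\}$.

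For Huber's score and conditionally symmetric errors, $H\equiv0$. We may then take $q=\infty$, with no moments of $e$ beyond the second. If $E[\psi(u)|X]\ne0$, Theorems 3.1 and 3.2 apply with $\sigma^2$ replaced throughout the assumptions and conclusions by a solution $v$ of $E[\psi(e^2-v(X))|X]=0$.

**3. Main results.** We first describe the bias and the influence function. Put $\mathbf e_1=(1,0)^T$, $x_y=x_0+hy$ and $R(x)=\sigma^2(x)-\sigma^2(x_0)-\dot\sigma^2(x_0)(x-x_0)$. For $|y|\le1$, the weights and the bias of the mean estimator are given by

$$\Gamma(y)=\int W(t)z(t)z(t)^Tp(x_y+\bar ht)\,dt,\qquad w_y(s)=\frac1\lambda\mathbf e_1^T\Gamma(y)^{-1}(zW)\Big(\frac{s-y}\lambda\Big),$$

$$b(y)=\int w_y(s)\{m(x_s)-m(x_y)-\dot m(x_y)(x_s-x_y)\}p(x_s)\,ds.$$

Let

$$J_n=\int K(y)z(y)z(y)^T(G_1p)(x_y)\,dy,\qquad \Lambda_n(s)=\int K(y)z(y)(Hp)(x_y)w_y(s)\,dy,$$

$$B_n=J_n^{-1}\int K(y)z(y)\{(G_1Rp)(x_y)-(Hp)(x_y)b(y)\}\,dy,$$

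$$\xi_i=J_n^{-1}\{K(s_i)z(s_i)\psi(u_i)-\Lambda_n(s_i)e_i\},\qquad \Sigma_n=\frac1h\sum_{|j|<g}E\xi_0\xi_j^T.$$

The matrices $\Gamma(y)$ and $J_n$ are bounded and uniformly positive definite. Also $B_n=O(h^2)$ and $E\xi_i=0$. The effect of dependence is measured by

$$\delta_n=(g_n/N)^{1-1/q}.$$

**Theorem 3.1.** *Under Assumptions 1–5, equation (2.1) has a root with probability tending to one. Let $c$ be a unit vector and $\tau_n^2=\max(c^T\Sigma_nc,0)/N$. On an enlarged probability space there is a standard normal variable $Z$ such that, uniformly in $c$,*

$$c^T(\widehat r-r_0-B_n)=\tau_nZ+O_p(\delta_n+h^4).$$

*Moreover, $\tau_n^2=O(g_n/N)$, so $\widehat r-r_0\to0$ in probability.*

To studentize, fix $k\ge2$ and cut the sample into $k$ consecutive batches of equal length. We let $k$ divide $n$; otherwise discard fewer than $k$ observations. Compute the estimator of $\sigma^2(x_0)$ from each batch with the same bandwidths. Let $\widehat\tau_n^2$ be the sample variance of these $k$ values, divided by $k$.

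**Theorem 3.2.** *Suppose that Assumptions 1–5 hold, that $nh^9\to0$, and that*

$$(3.1)\qquad g_n=o\big(N^{(q-2)/(2q-2)}\big),\quad\text{equivalently}\quad\sqrt N\delta_n\to0.$$

*Along every sequence of laws in $\mathcal P$ for which $\liminf\lambda_{\min}(\Sigma_n)>0$,*

$$\sqrt{nh}\,\Sigma_n^{-1/2}(\widehat r-r_0-B_n)\xrightarrow{D}N(0,I_2),\qquad \frac{\widehat\sigma^2(x_0)-\sigma^2(x_0)-\mathbf e_1^TB_n}{\widehat\tau_n}\xrightarrow{D}t_{k-1}.$$

*If $nh^5\to0$, then $B_n$ may be omitted.*

Without clustering, the bias and variance have explicit limits. Let $U=\int Kzz^T$ and $A=\int y^2K(y)z(y)\,dy$. Put

$$W^*(t)=\mathbf e_1^T\Big(\int Wzz^T\Big)^{-1}z(t)W(t),\qquad\Lambda(s)=\frac1\lambda\int K(y)z(y)W^*\Big(\frac{s-y}\lambda\Big)dy,$$

and $G_2(x)=E[\psi^2(u)|X=x]$, $G_3(x)=E[e\psi(u)|X=x]$.

**Corollary 3.3.** *Fix a law for which $p,\ddot m,\ddot\sigma^2,G_1,G_2,G_3,H$ are continuous at $x_0$. Suppose that Assumptions 1–5 and (3.1) hold, that $nh^5=O(1)$, and that*

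$$(3.2)\qquad\sum_{0<j<g}E\xi_0\xi_j^T=o(h).$$

*Then $\sqrt{nh}(\widehat r-r_0-h^2B)\xrightarrow{D}N(0,\Sigma)$. Here, with $p,\sigma^2,\ddot m,\ddot\sigma^2,G_j,H$ evaluated at $x_0$,*

$$B=\frac{\ddot\sigma^2}2U^{-1}A-\frac{\lambda^2H\ddot m}{2G_1}\Big(\int t^2W^*(t)\,dt\Big)\mathbf e_1,\qquad\Sigma=\frac{U^{-1}\Omega U^{-1}}{G_1^2p},$$

$$\Omega=\int\big\{G_2K^2zz^T-HG_3K(z\Lambda^T+\Lambda z^T)+H^2\sigma^2\Lambda\Lambda^T\big\}\,ds.$$

For the lower bounds we use the following condition.

(L) The constant $M$ is sufficiently large. Either $\psi(u)=u$, or $q=\infty$ and $\psi$ is Huber's score with threshold 2.

**Theorem 3.4.** *Suppose that (L) and Assumptions 2 and 5 hold and that $nh^9\to0$. If (3.1) fails, there is a sequence of laws in $\mathcal P$ with $m\equiv0$, $\sigma^2\equiv1$ and $\liminf\lambda_{\min}(\Sigma_n)>0$, along which no deterministic centering and scaling of $\widehat\sigma^2(x_0)$ converges to $N(0,1)$.*

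Fix $\beta\in(0,1/2)$. Call a sequence of intervals $\mathcal I_n$ *valid* if

$$\liminf_n\inf_{P\in\mathcal P}P\{\sigma^2(x_0)\in\mathcal I_n\}\ge1-\beta.$$

Put $\ell_n=n^{-2/5}+(g_n/n)^{2(q-1)/(3q-1)}$.

**Theorem 3.5.** *Let $\bar\alpha$ be any nonincreasing sequence tending to zero.*

(i) *Let $\psi$ be nondecreasing, let Assumption 2 hold, and take $h=\ell_n^{1/2}$. Let $t$ exceed the $1-\beta/2$ quantile of $t_{k-1}$. For some constant $C_0$, the interval $\widehat\sigma^2(x_0)\pm(t\widehat\tau_n+C_0\ell_n)$ is valid. Its length is $O_p(\ell_n)$ whenever $\Sigma_n$ is bounded, in particular for independent data.*

(ii) *Under (L), there are a law $P_0\in\mathcal P$ with independent observations and a constant $c_0>0$ such that every valid sequence of intervals satisfies*

$$\liminf_nP_0\{\mathrm{length}(\mathcal I_n)\ge c_0\ell_n\}\ge(1-2\beta)/2.$$

**Remark 3.6.** Take $\bar\alpha=\alpha$. For $q=\infty$, condition (3.1) is equivalent to Assumption 9 of [**19**] alone. For finite $q$, their Assumptions 10 and 11, with $\tau=q$, give $g_n=O(n^{1/(\theta+1)})=O(N^a)$, where

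$$2a=1-\frac{2(2+\gamma)}{(4+\gamma)q-2(2+\gamma)}<1-\frac1{q-1}.$$

They therefore imply (3.1). Their Assumptions 7 and 8 are not needed for Theorem 3.2.

If $\bar\alpha(j)=j^{-\theta}$, $h\asymp n^{-1/5}$ and $q>2$, then (3.1) reads

$$\theta>\frac{3q-1}{2q-4}.$$

For $\theta$ strictly below this value, $\ell_n/n^{-2/5}\to\infty$, so the obstruction applies to every method.

**Remark 3.7.** When $H\equiv0$, Corollary 3.3 gives the limit stated in [**19**]. Condition (3.2) then follows from their Assumptions 7 and 8, read for the true errors and with bounded joint densities, by the covariance calculation in their Lemma 4.1. It can fail in simple cases. Suppose that each pair repeats the previous one with probability $\rho\in(0,1)$ and is otherwise drawn afresh. Then $\Sigma_n\to\Sigma(1+\rho)/(1-\rho)$.

The terms involving $H$ are absent from [**19**] and cannot be dropped in general. Let $\sigma\equiv1$ and let $\varepsilon$ be independent of $X$. Take $\varepsilon^2$ uniform on $[0,2]$, with $\varepsilon>0$ exactly when $\varepsilon^2>2^{1/3}$. Then $E\varepsilon=0$ and $E\varepsilon^2=1$. Huber's score with threshold $1/4$ has $E\psi(u)=0$ but $H<0$.

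**4. Lemmas and proofs.** The letter $C$ denotes constants that do not depend on $n$ or on the law in $\mathcal P$. In the first lemma they are absolute.

**Lemma 4.1.** *Let $(\zeta_i)$ be a centered stationary real sequence. Let $n,g$ be positive integers with $|\zeta_i|\le1/g$ and $n\alpha(g)\le g$. Put*

$$S_l=\sum_{i=1}^l\zeta_i,\qquad v_0=\sum_{|j|<g}E\zeta_0\zeta_j,\qquad v=\max(v_0,0).$$

(i) *On an enlarged space there is a Brownian motion $\mathcal B$ with $E|S_l-\mathcal B(lv)|\le C\{1+(lv)^{1/4}\}$ for all $l\le n$.*

(ii) *If $v>0$, then $\sup_x|P(S_n\le x\sqrt{nv})-\Phi(x)|\le C/\sqrt{nv}$.*

*Proof of Lemma* 4.1. Let $E_l$ denote conditional expectation given $(\zeta_i)_{i\le l}$. We use two standard mixing inequalities. First, $E|E_0V-EV|\le4\|V\|_\infty\alpha(g)$ for a real function $V$ of $(\zeta_i)_{i\ge g}$. Second, if complex variables $V_1,\dots,V_r$ depend on successive groups of indices at distance at least $g$, then

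$$(4.1)\qquad\Big|E\prod V_j-\prod EV_j\Big|\le16r\alpha(g)\prod\|V_j\|_\infty.$$

*Step 1: martingale approximation.* Define

$$\phi_l=\sum_{0<j<g}E_l\zeta_{l+j},\qquad\rho_l=E_l\zeta_{l+g},\qquad d_l=\zeta_l+\phi_l-\phi_{l-1}-\rho_{l-1}.$$

Since $E_{l-1}(\zeta_l+\phi_l)=\phi_{l-1}+\rho_{l-1}$, the $d_l$ are stationary martingale differences. We have $|\phi_l|\le1$, $|d_l|\le2$ and $E|\rho_l|\le4/n$. Thus $\mathcal M_l=\sum_{i=1}^ld_i$ satisfies

$$(4.2)\qquad E|S_l-\mathcal M_l|\le6,\qquad l\le n.$$

*Step 2: quadratic variation.* Put

$$a_l=\zeta_l^2+2\zeta_l\sum_{0<j<g}\zeta_{l+j}-v_0,\qquad\Theta_l=\sum_{0<j<g}E_la_{l+j}-\phi_l^2.$$

Then $|v_0|\le2/g$, $Ea_l=0$, $|a_l|\le4/g$ and $|\Theta_l|\le5$. Direct calculation gives

$$E_{l-1}d_l^2-v_0=E_{l-1}a_l+E_{l-1}\phi_l^2-(\phi_{l-1}+\rho_{l-1})^2,$$

$$E_{l-1}\Theta_l-\Theta_{l-1}=E_{l-1}a_{l+g-1}-E_{l-1}a_l-E_{l-1}\phi_l^2+\phi_{l-1}^2.$$

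Adding the two identities, we obtain

$$E_{l-1}(d_l^2-v_0+\Theta_l-\Theta_{l-1})=\chi_l:=E_{l-1}a_{l+g-1}-\rho_{l-1}(2\phi_{l-1}+\rho_{l-1}).$$

Here $|\chi_l|\le C$ and $E|\chi_l|\le C/n$. Taking expectations shows that $|Ed_1^2-v_0|\le C/n$, and hence $|v-v_0|\le C/n$.

The variables $\omega_l=d_l^2-v_0-\chi_l$ are bounded, and $E|\omega_l|\le2v+C/n$. Also

$$E_j\sum_{i=j+1}^l\omega_i=\Theta_j-E_j\Theta_l,$$

which is bounded. Therefore, for $l\le n$,

$$E\Big(\sum_{j=1}^l\omega_j\Big)^2=\sum_{j=1}^lE\Big[\omega_j\Big(\omega_j+2E_j\sum_{i=j+1}^l\omega_i\Big)\Big]\le C(1+lv).$$

It follows that $E|\sum_{j=1}^ld_j^2-lv|\le C(1+\sqrt{lv})$.

*Step 3: embedding.* We use the Skorokhod embedding for martingales [**11**, Theorem 14.16]. It provides a Brownian motion $\mathcal B$ and stopping times $0=\mathcal T_0\le\mathcal T_1\le\cdots$ with

$$\mathcal M_l=\mathcal B(\mathcal T_l),\qquad E(\mathcal T_l-\mathcal T_{l-1})^2\le4Ed_l^4.$$

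By optional sampling, the variables $\mathcal T_l-\mathcal T_{l-1}-d_l^2$ are martingale differences. Their second moments are at most $CEd_1^2$. With Step 2, this gives

$$(4.3)\qquad E\{\mathcal M_l-\mathcal B(lv)\}^2=E|\mathcal T_l-lv|\le C(1+\sqrt{lv}).$$

Together with (4.2), this proves (i).

For every integrable stopping time $\mathcal T$, Dynkin's formula gives

$$Ee^{iy\mathcal B(\mathcal T)}=1-\tfrac12y^2E\int_0^{\mathcal T}e^{iy\mathcal B(x)}dx.$$

Apply it to $\mathcal T_l$ and to $lv$, and use (4.2) and (4.3). We find

$$(4.4)\qquad|Ee^{iyS_l}-e^{-y^2lv/2}|\le C|y|\qquad\text{if }|y|\le1,\ y^2lv\le2,\ l\le n.$$

*Step 4: higher frequencies.* Put $\epsilon=(nv)^{-1/2}$ and $\varphi(t)=Ee^{it\epsilon S_n}$. Since $v\le2/g$, we have $\alpha(g)\le g/n\le2\epsilon^2$. Let $c_1\le1/160$ be a small absolute constant. We may assume that $\epsilon\le c_1$. For $|t|\le1$, (4.4) gives $|\varphi(t)-e^{-t^2/2}|\le C\epsilon|t|$.

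Now let $1\le|t|\le c_1/\epsilon$, $y=\epsilon t$ and $\kappa=\lceil t^2\rceil$. Cut $\{1,\dots,n\}$ into $\kappa$ consecutive pieces whose lengths $l_j$ differ by at most one. As $\kappa\le4c_1^2n/g$, we have $l_j>g$ and $1/4\le t^2l_j/n\le2$. Call the last $g$ indices of each piece its gap, and the other indices its block.

Let $V_j$ and $1+Q_j$ be the exponentials of $iy$ times the sums over the $j$th block and gap. Then $|Q_j|\le|y|$. By (4.4),

$$|EV_j-e^{-t^2l_j/2n}|\le C|y|.$$

Since $e^{-1/8}<0.9$, we can choose $c_1$ so that $|EV_j|\le0.9$.

Expand $\varphi(t)=E\prod_jV_j(1+Q_j)$ over the sets $\mathcal A$ of gaps that contribute a factor $Q_j$. In the term indexed by $\mathcal A$, apply (4.1), cutting at every gap outside $\mathcal A$. At least $\kappa-2|\mathcal A|$ blocks are then isolated. The modulus of this term is therefore at most

$$(4.5)\qquad|y|^{|\mathcal A|}\{0.9^{\kappa-2|\mathcal A|}+C\kappa\epsilon^2\}.$$

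The term with $\mathcal A=\emptyset$ differs from $e^{-t^2/2}$ by at most $C\kappa(|y|0.9^\kappa+\epsilon^2)$. Summing (4.5) over the other sets gives

$$(4.6)\qquad|\varphi(t)-e^{-t^2/2}|\le C\kappa|y|0.95^\kappa+C\kappa\epsilon^2(1+c_1)^\kappa.$$

Let $\kappa_0=\lceil40\log(1/\epsilon)\rceil$. For $\kappa\le\kappa_0$, the last term of (4.6) is $O(\epsilon^{3/2})$. For $\kappa>\kappa_0$, expand only the first $\kappa_0$ gaps and treat everything after them as one factor of modulus one. Then (4.5) holds with $\kappa_0$ in place of $\kappa$, and

$$|\varphi(t)|\le0.95^{\kappa_0}+C\kappa_0\epsilon^2(1+c_1)^{\kappa_0}\le C\epsilon^{3/2}.$$

In this case $e^{-t^2/2}\le C\epsilon^{3/2}$ as well. Thus, for some absolute $c_2>0$,

$$|\varphi(t)-e^{-t^2/2}|\le C\epsilon e^{-c_2t^2}+C\epsilon^{3/2},\qquad1\le|t|\le c_1/\epsilon.$$

By Esseen's smoothing inequality, the distance in (ii) is at most

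$$C\int_{|t|\le c_1/\epsilon}\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+C\epsilon\le C\epsilon.\qquad\square$$

**Lemma 4.2.** *Let Assumption 5 hold. Let $f_i=f(X_i,Y_i)$ be centered, with $Ef_0^2\le Ch$ and $E|f_0|^q\le Ch$. For $q=\infty$, the last condition means $|f_0|\le C$. Put*

$$S_l=\frac1N\sum_{i=1}^lf_i,\qquad\tau^2=\frac n{N^2}\max\Big(\sum_{|j|<g}Ef_0f_j,\,0\Big).$$

*Then $\tau^2\le Cg/N$, and on an enlarged space:*

(i) *$E|S_l-\tau\mathcal B(l/n)|\le C(\delta_n+\sqrt{\delta_n\tau})$ for all $l\le n$ and some Brownian motion $\mathcal B$;*

(ii) *$S_n=\tau Z+O_p(\delta_n)$ for some standard normal $Z$;*

(iii) *$E|S_l|\le C\sqrt{g/N}$ for all $l\le n$. This part needs only $Ef_0^2\le Ch$.*

*Proof of Lemma* 4.2. The bound on $\tau^2$ follows from the Cauchy–Schwarz inequality. For $q<\infty$, let $T=(N/g)^{1/q}$, so that $gT=N\delta_n$. Let $f'$ be the centered version of $f1\{|f|\le T\}$, and put $f''=f-f'$. Then

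$$|f'|\le2T,\qquad E|f''|\le ChT^{1-q}=Ch\delta_n,\qquad Ef''^2\le ChT^{2-q}.$$

So replacing $f$ by $f'$ changes $S_l$ by $O(\delta_n)$ in $L^1$. It changes each covariance by at most $ChT^{2-q}$, and hence changes $\tau^2$ by at most $CgT^{2-q}/N=C\delta_n^2$. Thus $\tau$ changes by $O(\delta_n)$. For $q=\infty$, let $f'=f$ and let $T$ be the constant that bounds it.

Apply Lemma 4.1 to $\zeta_i=f_i'/(2gT)$. Its first part gives (i) by Brownian scaling. Taking $q=2$ in (i) gives (iii).

For (ii), write $V=\sum_{i=1}^n\zeta_i$ and $a=\sqrt{nv}$. It suffices to construct $Z$ with $V-aZ=O_p(1)$. By Lemma 4.1(i), $E|V|\le C(1+a)$, so any $Z$ will do when $a=0$. For $a>0$, use the quantile coupling. Lemma 4.1(ii) then gives

$$|\Phi(V/a)-\Phi(Z)|\le C/a.$$

Fix $C_1$. On $\{|Z|\le C_1\}$, this inequality bounds $|V-aZ|$ by a constant depending only on $C_1$, provided that $a$ exceeds a constant depending only on $C_1$. For smaller $a$, use the bound on $E|V|$. $\square$

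Write $\mathbb P_nf=N^{-1}\sum_{i=1}^nf(X_i,Y_i)$ and $\mathbb Pf=h^{-1}Ef(X,Y)$. Call $f$ *admissible* if $|f|\le CF1\{|s|\le1+\lambda\}$.

**Lemma 4.3.** *Let Assumptions 1–3 hold and let $h^2\le\eta_n\to0$. Suppose that $E|(\mathbb P_n-\mathbb P)f|\le C\eta_n$ uniformly over admissible $f$. Then (2.1) has a root with probability tending to one, and*

$$\widehat r-r_0=B_n+\mathbb P_n\xi+O_p(\eta_n^2).$$

*Proof of Lemma* 4.3. Suppose that $f_y$ is absolutely continuous in $y\in[-1,1]$, and that $f_y$ and $\partial_yf_y$ are uniformly admissible. Writing $f_y=f_{-1}+\int_{-1}^y\partial_xf_x\,dx$, we get

$$(4.7)\qquad E\sup_{|y|\le1}|(\mathbb P_n-\mathbb P)f_y|\le C\eta_n.$$

We first expand $d(y)=\widehat m(x_y)-m(x_y)$. With $t=(s-y)/\lambda$, set

$$\Gamma_n(y)=\lambda^{-1}\mathbb P_n[W(t)z(t)z(t)^T],\qquad Q_n(y)=\lambda^{-1}\mathbb P_n[W(t)z(t)e],$$

$$Q_n^*(y)=\lambda^{-1}\mathbb P_n\big[W(t)z(t)\{m(X)-m(x_y)-\dot m(x_y)(X-x_y)\}\big].$$

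Then $d=\mathbf e_1^T\Gamma_n^{-1}(Q_n+Q_n^*)$ whenever $\Gamma_n$ is invertible. On the support of $W(t)$, the Taylor remainder in braces and its $y$-derivative are $O(h^2)$. Since $W'$ is Lipschitz and $E(e|X)=0$, (4.7) shows that

$$\Gamma_n-\Gamma,\qquad Q_n,\qquad\partial_yQ_n,\qquad h^{-2}(Q_n^*-EQ_n^*)$$

are all $O_p(\eta_n)$ in supremum norm. The matrix $\Gamma$ is uniformly Lipschitz in $y$, because $W$ is. Put $\widetilde d=\mathbf e_1^T\Gamma^{-1}Q_n$, and note that $b=\mathbf e_1^T\Gamma^{-1}EQ_n^*=O(h^2)$. We obtain

$$(4.8)\qquad\|d-\widetilde d-b\|_\infty=O_p(\eta_n^2),\qquad\|\widetilde d\|_\infty+\|\widetilde d'\|_\infty=O_p(\eta_n).$$

Next let $f=2e\psi'(u)K(s)z(s)$. Holding $\widetilde d$ fixed when $\mathbb P$ is applied, we have

$$(\mathbb P_n-\mathbb P)[f\widetilde d(s)]=\widetilde d(-1)(\mathbb P_n-\mathbb P)f+\int_{-1}^1\widetilde d'(y)(\mathbb P_n-\mathbb P)[f1\{s>y\}]\,dy=O_p(\eta_n^2).$$

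Also $(\mathbb P_n-\mathbb P)[fb(s)]=O_p(h^2\eta_n)$, and $\mathbb P[f\widetilde d(s)]=\mathbb P_n[\Lambda_n(s)e]$ by Fubini's theorem. Since $\mathbb P_n|f|=O_p(1)$, (4.8) gives

$$(4.9)\qquad\mathbb P_n[fd(s)]=\mathbb P_n[\Lambda_n(s)e]+\mathbb P[fb(s)]+O_p(\eta_n^2).$$

Fix $C_1$ and let $|\vartheta|\le C_1\eta_n$. At $r=r_0+\vartheta$, the argument of $\psi$ in (2.1) is

$$(e_i-d(s_i))^2-\sigma^2(X_i)-a_i,\qquad a_i=\vartheta^Tz(s_i)-R(X_i).$$

For large $C_2$, with probability arbitrarily close to one, $|a_i|$ and $|d(s_i)|$ are at most $C_2\eta_n$ whenever $|s_i|\le1$. On that event, the error made by linearizing $\psi$ is at most $C\,\mathbb P_n[1\{|s|\le1\}D_{C_2\eta_n}]$. This variable has expectation $O(\eta_n^2)$. Hence, uniformly in $\vartheta$,

$$\Psi_n(r_0+\vartheta)=\mathbb P_n[Kz\{\psi(u)+\psi'(u)R\}]-\mathbb P_n[Kzz^T\psi'(u)]\vartheta-\mathbb P_n[fd(s)]+O_p(\eta_n^2).$$

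In the terms containing $R$ and $\vartheta$, replacing $\mathbb P_n$ by $\mathbb P$ costs $O_p(\eta_n^2)$. With (4.9), this yields

$$(4.10)\qquad\Psi_n(r_0+\vartheta)=J_n(\mathbb P_n\xi+B_n-\vartheta)+O_p(\eta_n^2).$$

As $\xi$ is centered and admissible, $\mathbb P_n\xi+B_n=O_p(\eta_n)$. So, for large $C_1$ and $n$, with probability arbitrarily close to one, $\vartheta^T\Psi_n(r_0+\vartheta)<0$ on the circle $|\vartheta|=C_1\eta_n$.

The function $-\Psi_n$ is the gradient of a continuously differentiable criterion. The minimum of that criterion over the disc is therefore interior, and is a root. A root nearest to $r_0$ also lies in the disc. If $\psi$ is nondecreasing, the criterion is convex and all roots lie in the disc. Substitution in (4.10) completes the proof. $\square$

The last lemma builds rare clusters within a prescribed mixing rate. Let $\mu,\nu$ be laws on $\mathbb R^2$, let $0<\epsilon\le1/2$, and put $L=\max(1,g-1)$. Mark each integer independently with probability $\epsilon/n$. Call $i$ *covered* if $(i-L,i]$ contains a mark. Given the marks, draw the observations independently, from $\nu$ at covered times and from $\mu$ at other times.

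**Lemma 4.4.** *This process is stationary and satisfies $\alpha\le\bar\alpha$. Its marginal law is $(1-\pi)\mu+\pi\nu$, where $\pi=1-(1-\epsilon/n)^L$. For large $n$, we have $\epsilon g/(4n)\le\pi\le\epsilon g/n$, and the law of the sample is within $2\epsilon$ of $\mu^n$ in total variation.*

*Proof of Lemma* 4.4. Stationarity and the marginal law are immediate. The bounds on $\pi$ follow from $g/2\le L\le g=o(n)$. The sample contains a covered time with probability at most $(n+L)\epsilon/n\le2\epsilon$.

Clearly $\alpha(j)=0$ for $j\ge L$. If $1\le j<L$, then $L=g-1$ and $n\bar\alpha(L)>L$. Erasing the marks at times $\le0$ makes the observations at times $\ge j$ independent of the original past. It changes them with probability at most $\epsilon L/n$. Hence $\alpha(j)\le2\epsilon L/n\le\bar\alpha(L)\le\bar\alpha(j)$. $\square$

*Proof of Theorem* 3.1. An admissible $f$ has $Ef^2\le Ch$. By Lemma 4.2(iii), Lemma 4.3 applies with $\eta_n=\sqrt{g/N}+h^2$. Since $g/N\le\delta_n$,

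$$(4.11)\qquad\widehat r-r_0-B_n=\mathbb P_n\xi+O_p(\delta_n+h^4).$$

If $H\equiv0$ on $I$, then $\Lambda_n=0$. So Assumption 4 ensures in both of its cases that $f=c^T\xi$ satisfies the conditions of Lemma 4.2, with $\tau=\tau_n$. That lemma bounds $\tau_n$, and its part (ii) gives the approximation. $\square$

*Proof of Theorem* 3.2. For a unit vector $a$, apply Theorem 3.1 with $c=\Sigma_n^{-1/2}a/|\Sigma_n^{-1/2}a|$. Then $\sqrt N\tau_n$ is bounded away from zero, while $\delta_n+h^4=o(N^{-1/2})$. Hence

$$\sqrt Na^T\Sigma_n^{-1/2}(\widehat r-r_0-B_n)=Z+o_p(1).$$

The Cramér–Wold device gives the first limit.

Now take $c=\mathbf e_1$. By stationarity and Lemma 4.2(iii), (4.11) holds for each batch, with $\mathbb P_n$ replaced by its batch version and with the same $B_n$ and $\xi$. Let $\mathcal B$ be given by Lemma 4.2(i). Let $V^2$ be the sample variance of the independent standard normal variables

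$$\sqrt k\{\mathcal B(j/k)-\mathcal B((j-1)/k)\},\qquad1\le j\le k.$$

Under Assumptions 1–5 alone, we obtain

$$(4.12)\qquad\big|\widehat\sigma^2(x_0)-\sigma^2(x_0)-\mathbf e_1^TB_n-\tau_n\mathcal B(1)\big|+|\widehat\tau_n-\tau_nV|=O_p\big(\delta_n+\sqrt{\delta_n\tau_n}+h^4\big).$$

The ratio $\mathcal B(1)/V$ has the law $t_{k-1}$. Under the present hypotheses, the right side of (4.12) is $o_p(\tau_n)$. This proves the second limit. The last assertion follows from $B_n=O(h^2)$. $\square$

*Proof of Corollary* 3.3. By continuity, $J_n\to(G_1p)(x_0)U$, and

$$w_y(s)\to\frac{W^*((s-y)/\lambda)}{\lambda p(x_0)},\qquad\Lambda_n(s)\to H(x_0)\Lambda(s)$$

uniformly. Taylor's formula gives, uniformly in $|y|\le1$,

$$h^{-2}R(x_y)\to\tfrac12\ddot\sigma^2(x_0)y^2,\qquad h^{-2}b(y)\to\tfrac12\lambda^2\ddot m(x_0)\int t^2W^*(t)\,dt.$$

Since $U^{-1}\int Kz=\mathbf e_1$, it follows that $h^{-2}B_n\to B$. Dominated convergence gives $h^{-1}E\xi_0\xi_0^T\to\Sigma$, so $\Sigma_n\to\Sigma$ by (3.2). Now apply Theorem 3.1 and the Cramér–Wold device. $\square$

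In the lower bounds we take $x_0=0$. Let $\mu_0$ be the law of $(X,Y^0)$, where $X$ is uniform on $[-1,1]$ and $Y^0$ is independent of $X$, with

$$P(Y^0=0)=1/2,\qquad P(Y^0=\sqrt2)=P(Y^0=-\sqrt2)=1/4.$$

We give the proofs for $\psi(u)=u$, where $G_1=1$, $H=0$ and $D_\eta=\eta^2$. When $q=\infty$, all the laws below have $|u|\le3/2$ and $|e|\le\sqrt2$ for large $n$. Huber's score with threshold 2 then has the same $\psi(u)$ and $\psi'(u)$, and $D_\eta\le C\eta^2$. So the proofs cover that score too.

*Proof of Theorem* 3.4. Let $T=(N/g)^{1/q}$, and use Lemma 4.4 with $\epsilon=1/2$. Under $\nu$, let $X$ be uniform on $[-h,h]$, and let $Y=\pm\sqrt{2T}$ with an independent fair sign. Obtain $\mu$ from $\mu_0$ by putting

$$Y=Y^0\sqrt{1-a_n1\{|X|\le h\}},\qquad a_n=\frac{\pi(2T-1)}{(1-\pi)h}=O(\delta_n).$$

This choice makes $m\equiv0$ and $\sigma^2\equiv1$ for the mixture. Its density $p$ tends to $1/2$ uniformly on $I$ and is constant on $[-h,h]$. The moment conditions hold because $T^q\pi/h\le1$ for $q<\infty$, and $T=1$ for $q=\infty$. So the law belongs to $\mathcal P$ for large $n$. It has

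$$B_n=0,\qquad\xi=p(0)^{-1}U^{-1}z(s)K(s)(Y^2-1).$$

Let $\iota_j$ be the indicator that $j$ is covered. For $j\ne0$,

$$E\xi_0\xi_j^T=(E_\nu\xi-E_\mu\xi)(E_\nu\xi-E_\mu\xi)^T\mathrm{Cov}(\iota_0,\iota_j).$$

This matrix is nonnegative definite, since both times are uncovered with probability at least $(1-\pi)^2$. Also $Y=0$ with conditional probability $1/2$ under $\mu$, so $h^{-1}E\xi_0\xi_0^T$ is uniformly positive definite. Thus $\liminf\lambda_{\min}(\Sigma_n)>0$.

As (3.1) fails, we may pass to a subsequence on which $N^{-1/2}\le C\delta_n$. For admissible $f$, conditioning on the marks gives

$$\mathrm{Var}\sum_{i=1}^nf(X_i,Y_i)\le nEf^2+(E_\nu f-E_\mu f)^2\,2nL\pi\le C(N+g^2T^2)\le CN^2\delta_n^2.$$

Lemma 4.3 therefore applies with $\eta_n=\delta_n+h^2$. Since $\eta_n^2=o(\delta_n)$,

$$\frac{\widehat\sigma^2(0)-1}{\delta_n}=\frac1{gT}\sum_{i=1}^n\mathbf e_1^T\xi_i+o_p(1).$$

Realize the sample by drawing $n$ independent pairs from $\mu$ and replacing those at covered times. The removed pairs contribute $O(n\pi h/gT)=o(1)$ in $L^1$. The normalized sum over all $n$ original draws has bounded mean and variance. Its summands are independent and uniformly $O(1/gT)=o(1)$. Along a further subsequence, it converges to a normal law, possibly degenerate.

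The sum over the replacement draws is independent of the preceding sum. Since $L/n\to0$, with probability tending to one the covered times in the sample form disjoint complete runs of length $L$. The number of runs converges in law to a Poisson variable with mean $1/2$. Each run contributes an independent copy of

$$\frac{2T-1}{gTp(0)}\sum_{i=1}^L\mathbf e_1^TU^{-1}z(s_i)K(s_i),$$

where the $s_i$ are independent and uniform on $[-1,1]$. These variables are uniformly bounded. Their means are bounded away from zero, because $\int\mathbf e_1^TU^{-1}zK=1$. Along a further subsequence, their laws converge to a law with positive mean.

Thus $(\widehat\sigma^2(0)-1)/\delta_n$ converges along a subsequence to the sum of a normal variable and an independent nonconstant compound Poisson variable. By uniqueness in the Lévy–Khintchine formula, this limit is neither normal nor degenerate. The convergence of types theorem excludes a standard normal limit under any other centering and scaling. $\square$

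*Proof of Theorem* 3.5. (i) For $h^2=\ell_n$, we have $N^{-1/2}\le\ell_n$ and $\delta_n\le\ell_n\to0$. Hence Assumption 5 holds, and $B_n=O(\ell_n)$. Fix $\epsilon>0$. By (4.12), there is $C_1$ such that, for large $n$ and with probability at least $1-\epsilon$,

$$|\widehat\sigma^2(x_0)-\sigma^2(x_0)-\tau_n\mathcal B(1)|+t|\widehat\tau_n-\tau_nV|\le C_1(\ell_n+\sqrt{\ell_n\tau_n})\le\epsilon\tau_n+C_0\ell_n,$$

where $C_0=C_1+C_1^2/\epsilon$. The coverage is therefore at least $P\{|\mathcal B(1)|+\epsilon\le tV\}-\epsilon$. This exceeds $1-\beta$ for small $\epsilon$. If $\Sigma_n$ is bounded, then $\tau_n=O(\ell_n)$, and (4.12) gives the stated length.

(ii) Let $P_0$ be the law of independent draws from $\mu_0$. Suppose that a law $P_1\in\mathcal P$ has $\sigma^2(0)\ge1+c_0\ell_n$, and that its sample law is within $(1-2\beta)/2$ of $\mu_0^n$ in total variation. Under $P_0$, a valid interval then contains both values of $\sigma^2(0)$ with probability at least $(1-2\beta)/2-o(1)$. It remains to construct $P_1$ for each of the two terms of $\ell_n$.

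Fix a smooth probability density $\phi$ supported in $[-1,1]$ with $\phi(0)>0$, and a small $\epsilon>0$. For the first term, let $w=n^{-1/5}$. Modify $\mu_0$ so that

$$P(Y\ne0|X=x)=\tfrac12\{1+\epsilon w^2\phi(x/w)\},$$

keeping the values $\pm\sqrt2$ equally likely, and draw independently. Then $\sigma^2(x)=1+\epsilon w^2\phi(x/w)$, and the law belongs to $\mathcal P$. The chi-squared divergence from $\mu_0$ is $O(\epsilon^2/n)$. So the sample laws are within $C\epsilon$ in total variation.

For the second term, let

$$w=(g/n)^{(q-1)/(3q-1)},\qquad T=(nw/g)^{1/q}.$$

Then $w\to0$, $g/(nw)\to0$ and $gT/(nw)=w^2$. Apply Lemma 4.4 with $\mu=\mu_0$. Under $\nu$, let $X$ have density $\phi(x/w)/w$, and let $Y=\pm\sqrt{2T}$ with an independent fair sign. The sample law is within $2\epsilon$ of $\mu_0^n$. The mixture has $m\equiv0$, $p\to1/2$ uniformly on $I$, and

$$\sigma^2(x)=1+\frac{(2T-1)(\pi/w)\phi(x/w)}{(1-\pi)/2+(\pi/w)\phi(x/w)}.$$

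Since $\pi/w\to0$ and $T\pi/w\asymp\epsilon w^2$, we have $|\ddot\sigma^2|\le C$ and $\sigma^2(0)-1\asymp\epsilon w^2$. The moment conditions hold because $T^q\pi/w\le1$ for $q<\infty$, and $T=1$ for $q=\infty$. So this law also belongs to $\mathcal P$.

Choose $\epsilon$ small, and for each $n$ use the construction that belongs to the larger term of $\ell_n$. $\square$

**5. Conclusions.** Under the stated conditions on one observation, the Gaussian approximation error of the local $M$-estimator is controlled by the mixing rate through the single integer $g_n$. Clustering changes the variance, and batching accounts for that change. For the quadratic loss, what limits inference is a cluster of about $g_n$ observations that may be absent from the sample and still affect the conditional variance.

The results are pointwise and concern a univariate covariate, with bandwidths of the same order for the mean and the variance. Necessity is proved in the worst case over $\mathcal P$, for the scores in (L). A particular process may be asymptotically normal when (3.1) fails. The statistic $\widehat\tau_n$ needs no knowledge of the mixing rate, but the interval in Theorem 3.5 uses $\bar\alpha$, $q$ and a constant that depends on $M$. Theorems 3.1 and 3.5 allow nonsummable mixing coefficients, and so address part of the long memory question raised in [**19**]. Long memory processes that are not strongly mixing are not covered.
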